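\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GN}{\Delta W^{\mathrm{GN}}}
\newcommand{\Iout}{I_{\mathrm{out}}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Exact Minibatch Gauss-Newton Steps through\\ Deep Feedback Control with Fixed, Unaligned Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Feedback Control (DFC) trains a neural network by steering its output to a target and storing the required activity changes in the synapses. Its updates are known to follow the Gauss-Newton direction for a single sample, if all presynaptic layers have the same activity norm and the feedback weights span the row space of that sample's Jacobian. Here, we remove all three restrictions. We keep the steady-state synaptic rule of DFC, repeat it with frozen targets, and add one corrective current per neuron, computed from activity fluctuations that the controller confines to the null space of the Jacobian. In the weak-feedback limit, the accumulated update converges exponentially to the exact, optionally damped, Gauss-Newton step of a minibatch of any size. One fixed stabilizing feedback matrix serves all samples, and the noise may have unknown mean and correlations. At finite nudges the error is quadratic. We prove that the convergence rate per weight update is optimal, and that a number of steady states linear in the number of neurons is necessary. The same mechanism removes the column-space condition from the theory of strong feedback.
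\end{abstract}

\section{Introduction}

Backpropagation assigns credit by multiplying errors with transposed Jacobians, an operation that is hard to reconcile with cortical circuits \cite{lillicrap}. An alternative is to invert the forward pathway, with learned feedback maps \cite{tp} or with a control loop \cite{di}. Deep Feedback Control (DFC), due to Meulemans et al.\ \cite{dfc}, controls all layers at once. Its main result \cite[Theorem 2]{dfc} says that, for weak feedback, a local steady-state rule is aligned with the Gauss-Newton (GN) update. It has three restrictive hypotheses:
\begin{enumerate}
\item The minibatch has size one, so there is no curvature between samples.
\item All presynaptic layers have the same activity norm (the \emph{equal-norm condition}).
\item The column space of the feedback matrix $Q$ equals the row space of the network Jacobian (the \emph{column-space condition}).
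\end{enumerate}
The last is the most serious. The Jacobian of a nonlinear network depends on the input, so one matrix $Q$ generally cannot satisfy the condition for two samples. Yet the condition is necessary for the original update \cite[App.~A.2]{dfc}.

Later work on control-based learning has kept this requirement. Strong-DFC \cite{strong} and the least-control principle \cite{lcp} allow strong feedback and obtain the gradient of a control cost instead of a GN step. They either assume the column-space condition or enforce it with a pathway that carries transposed Jacobians. The recent link between DFC and predictive coding also sets the feedback weights to transposed Jacobians \cite{fayyazi}. For target propagation, Castiglione et al.\ \cite{cgtp} lift the restriction to single samples. They characterize the jointly coupled step, but their algorithm minimizes a layer-separable surrogate and uses a backward pass.

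A second line of work extracts Jacobian information from noise \cite{werfel,lansdell,dfc}. These correlation-based estimates are correct on average for white noise, whereas correlated noise multiplies them by its covariance \cite{kang}. In numerical linear algebra, linear systems can be solved with a mismatched adjoint \cite{mismatch} or with none \cite{adjointfree}. Driving the residual of an underdetermined system to zero, however, does not select the minimum-norm solution that GN prescribes.

Here, we extend DFC so that its GN theorem holds without the three hypotheses (Theorems~\ref{thm:main} and~\ref{thm:finite}). They are replaced by two numbers, a condition number $\kappa$ and a misalignment $\zeta$, which affect the speed of convergence but not its limit. The result of \cite{dfc} is the case of one sample with $\kappa=1$ and $\zeta=0$. The key observation is that a controller which holds the output fixed turns \emph{any} disturbance into a null vector of the Jacobian, however misaligned its feedback is. Neurons can then subtract these directions from their learning signals. We also treat strong feedback (Proposition~\ref{prop:strong}) and prove lower bounds on the cost (Theorem~\ref{thm:lower}).

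Several ingredients come from elsewhere. That feedback confines variability to task-irrelevant directions is familiar in motor control \cite{ucm,todorov}. Random null vectors have been used to compute minimum-norm solutions \cite{sifuentes}. Our subtraction step is a relaxed randomized Kaczmarz projection \cite{sv}, and refining a stored vector by random sketches resembles SEGA \cite{sega}. Computing a GN step by an inner iteration is standard \cite{martens}, and we accelerate ours with Polyak's momentum \cite{polyak}. Our contribution is to combine these inside the DFC loop and to prove that the coupled system is exact.

\section{Deep Feedback Control with probing}

We first recall the network and controller of \cite{dfc} (Section~\ref{sec:dyn}), and then describe how they are used on a minibatch (Section~\ref{sec:round}).

\subsection{Network and controller dynamics}\label{sec:dyn}

The network has $L$ layers with $n$ neurons in total, of which $k$ are outputs. Its activations $r_i=\phi_i(v_i)$ are twice continuously differentiable, and the input $r_0$ is clamped. The dynamics are
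\begin{equation}\label{eq:dyn}
\tau_v\dot v_i=-v_i+W_ir_{i-1}+Q_iu+c_i,\qquad
u=u^{\mathrm{int}}+k_pe,\qquad
\tau_u\dot u^{\mathrm{int}}=e-\alpha u^{\mathrm{int}},
\end{equation}
where $e$ is the set point minus the output $r_L$, and $k_p,\alpha\ge0$. The matrices $Q_i$ stack to $Q\in\R^{n\times k}$. The current $c\in\R^n$ is the only addition to the model of \cite{dfc}.

Write $v_i^{\mathrm{ff}}=W_ir_{i-1}$. At steady state, the learning signal $a=v-v^{\mathrm{ff}}$ equals $Qu+c$. Let $f_b(W,a)$ be the output for sample $b$ when $v_i=W_ir_{i-1}+a_i$. We specify the set point by its offset $o$ from the uncontrolled output. The steady state then solves
\begin{equation}\label{eq:ss}
f_b(W,Qu+c)+\tilde\alpha u=f_b(W,0)+o,\qquad \tilde\alpha=\alpha/(1+\alpha k_p).
\end{equation}
Let $W^0$ be the current weights and $J_b=\partial_af_b(W^0,0)\in\R^{k\times n}$.

\begin{condition}\label{con:settle}
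For every sample, $J_bQ$ is invertible, and the dynamics settle at the solution of \eqref{eq:ss} near $u=0$.
\end{condition}

We denote the learning signal at this solution by $a_b(o,c)$. Condition~\ref{con:settle} only asks that the controller works, which the analysis in \cite{dfc} also needs. It does not constrain the direction of the hidden feedback. Indeed, with a linear output layer, take $Q_1,\dots,Q_{L-1}$ arbitrary and $Q_L$ a large multiple of the identity. All eigenvalues of every $J_bQ$ then have positive real part, which is the stability criterion of \cite[Proposition 5]{dfc} for $\tau_v\ll\tau_u$ and $k_p=0$.

\subsection{Probing and forward weight updates}\label{sec:round}

For a minibatch $b=1,\dots,B$, we freeze the targets $r_b^*=f_b(W^0,0)+\delta_b$. The usual choice is $\delta_b=-\lambda\nabla\mathcal L_b$, with $\mathcal L_b$ the loss as a function of the output. Each sample has an offset $o_b\in\R^k$ and a trace $w_b\in\R^n$, which is the running sum of its learning signals. Both start at zero. We fix a stepsize $\eta$, a momentum $\beta$, a noise amplitude $\sigma>0$, and $k\times k$ damping matrices $\Gamma_b\succeq0$. We take $\Gamma_b=0$ unless the output layer is linear. One \emph{round} consists of three steps.

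\paragraph{Control.} For each sample, set
\[
o_b\leftarrow\beta o_b+r_b^*-f_b(W,0)-\Gamma_bw_{L,b},
\]
where $w_{L,b}$ is the trace of the output layer. Let the network settle at $\bar a_b=a_b(o_b,0)$.

\paragraph{Probing.} Start from $h_b=\bar h_b=w_b+\eta\bar a_b$. Repeat $m$ times, with fresh noise $\xi$:
\begin{equation}\label{eq:probe}
z=\frac{a_b(o_b,\sigma\xi)-\bar a_b}{\sigma},\qquad
h_b\leftarrow h_b-\frac{\ip{z}{h_b}}{1+\|z\|^2}\,z .
\end{equation}

\paragraph{Plasticity.} Inject the current $c=(h_b-\bar h_b)/\eta$ and let the network settle. With these steady states, update
\begin{equation}\label{eq:rule}
W_i\leftarrow W_i+\eta\sum_b\big(v_{i,b}-v^{\mathrm{ff}}_{i,b}\big)r_{i-1,b}^T,\qquad
w_b\leftarrow w_b+\eta\big(v_b-v_b^{\mathrm{ff}}\big).
\end{equation}

The synaptic rule in \eqref{eq:rule} is the one analyzed in \cite[Theorem 2]{dfc}, and a single round with $m=0$ is exactly that method. In \eqref{eq:probe}, a neuron needs its own fluctuation, its own entry of $h_b$, and two scalars pooled over the network. It never has to separate the noise from the controller's response.

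\begin{condition}\label{con:noise}
The noise vectors are independent and identically distributed, $\|\xi\|\le1$, and $\Sigma=\E[\xi\xi^T]$ is positive definite.
\end{condition}

The entries of $\xi$ may be correlated and need not have mean zero.

\section{Learning theory}\label{sec:theory}

We first show that probing removes the part of the trace that has no direct effect on the output (Section~\ref{sec:null}). From this we derive the GN theorem (Section~\ref{sec:gn}), and then turn to strong feedback (Section~\ref{sec:strong}).

\subsection{The controller turns noise into null vectors}\label{sec:null}

Let $R_b$ map $a\in\R^n$ to the weight change $(a_ir_{i-1,b}^T)_{i\le L}$, with activities taken from the uncontrolled network at $W^0$. Weight space carries the Frobenius norm. We stack vectors over samples, put $R=[R_1,\dots,R_B]$, and let $J$, $\Gamma$ and $Y$ be block diagonal with blocks $J_b$, $\Gamma_b$ and $Q(J_bQ)^{-1}$. The Jacobian of all outputs with respect to all weights is $A=JR^T$. With $\Iout$ the matrix that selects the output neurons, define
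\[
P=J^\dagger J,\qquad P^\perp=I-P,\qquad \Pi=I-YJ,\qquad G=R^TR+\Iout^T\Gamma\Iout .
\]
The \emph{misalignment} is $\zeta=\|P^\perp YJ\|$. It is the tangent of the largest principal angle between $\col Q$ and any $\row J_b$, so it vanishes exactly when the column-space condition holds for every sample.

By the \emph{weak-feedback limit} we mean the first-order behavior in $\delta$ of any fixed number of rounds, as $\delta,\sigma,\alpha\to0$. This is the limit taken in \cite{dfc}, with $\sigma$ added. From now on, a subscript $t$ counts rounds, and $\Delta W_t$ is the total weight change after $t$ rounds.

\begin{lemma}\label{lem:null}
Assume Conditions~\ref{con:settle} and~\ref{con:noise}. In the weak-feedback limit, each fluctuation is $z=\Pi_b\xi\in\ker J_b$, and
\begin{equation}\label{eq:lin}
o_t=\beta o_{t-1}+\delta-JGw_t,\qquad w_{t+1}=S_t(w_t+\eta Yo_t),\qquad \Delta W_t=Rw_t .
\end{equation}
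The random matrices $S_t$ are independent and identically distributed. They fix every vector of $\row J$, map $\ker J$ into itself, and satisfy
\begin{equation}\label{eq:contract}
\E\|S_t\nu\|^2\le(1-1/N)^m\|\nu\|^2\qquad\text{for }\nu\in\ker J,
\end{equation}
with $N=(2+\zeta^2)/\lambda_{\min}(\Sigma)$. If the entries of $\xi$ are independent uniform signs $\pm n^{-1/2}$, one can take $N=4n+3k\zeta^2$.
\end{lemma}

The proof is in App.~\ref{app:null}. A trace in $\row J$ is left unchanged by every single probe. This is why the noise distribution cannot bias the result, and why no averaging or decaying stepsize is needed.

\subsection{DFC with probing computes minibatch Gauss-Newton steps}\label{sec:gn}

\textbf{The Gauss-Newton step} of the minibatch is
\begin{equation}\label{eq:gn}
\GN=A^TK^{-1}\delta,\qquad K=AA^T+\Gamma,
\end{equation}
where we assume $K\succ0$. For $\Gamma=0$ this means that $A$ has full row rank, and $\GN=A^\dagger\delta$. For $\Gamma=\gamma I$ with $\gamma>0$, the assumption holds for every $A$ and every $B$. Then \eqref{eq:gn} is the damped step $(A^TA+\gamma I)^{-1}A^T\delta$, which tends to $A^\dagger\delta$ as $\gamma\to0$. Losses with positive definite output Hessians $\mathcal H_b$ are also covered: $\delta_b=-\lambda\mathcal H_b^{-1}\nabla\mathcal L_b$ and $\Gamma_b=\gamma\mathcal H_b^{-1}$ give the generalized GN step $-\lambda(A^T\mathcal HA+\gamma I)^{-1}A^T\nabla\mathcal L$. All couplings between layers and between samples are retained.

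Let $\Lambda=\|G\|$, let $\mu>0$ be the largest number with $K\succeq\mu JJ^T$, and put
\[
\kappa=\frac{\Lambda}{\mu}\ge1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s=(\delta^TK^{-1}\delta)^{1/2}.
\]
For $\Gamma=0$ we have $s=\|\GN\|$, so the bounds below are relative errors. We write $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$. We can now state the main theorem (proof in App.~\ref{app:main}).

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{con:settle} and~\ref{con:noise} and $K\succ0$. The minibatch size, the layer norms and the misalignment are arbitrary. In the weak-feedback limit, $\Delta W_T\to\GN$ almost surely in each of the following settings.
\begin{enumerate}
\item[(a)] \emph{One probe per update suffices.} Let $m\ge1$, $\beta=0$ and $\eta=1/(\Lambda(1+3N\zeta))$. Then
\[
\|\Delta W_T-\GN\|_{L^2}\le\sqrt{2+\zeta}\;\rho^Ts,\qquad
\rho^2=1-\frac1{\max\{4N,\ \kappa(1+3N\zeta)\}}.
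\]
\item[(b)] \emph{More probes give any rate above $q$.} Let $\rho\in(q,1)$, $\beta=q^2$, $\eta=(1+q)^2/\Lambda$ and $m\ge2N\log\frac{2+32\zeta}{(\rho-q)^2}$. Then
\[
\|\Delta W_T-\GN\|_{L^2}\le\frac{5\sqrt\kappa}{\rho-q}\,\rho^Ts .
\]
\end{enumerate}
If $\kappa=1$ and $\zeta=0$, one round without probes, with $\eta=1/\Lambda$, gives $\GN$ exactly.
\end{theorem}

The last sentence contains \cite[Theorem 2]{dfc}. For $B=1$ and $\Gamma=0$, the equal-norm condition makes $G$ a multiple of the identity, so $\kappa=1$, and the column-space condition says $\zeta=0$. Some addition to the original method is unavoidable. Without the current $c$, the columns of any sum of updates \eqref{eq:rule} to layer $i$ lie in $\col Q_i$, whatever the controller does, and this is generally false for $\GN$.

With $\rho=(1+q)/2$, part (b) reaches error $\varepsilon s$ in $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ weight updates, a number that does not depend on $Q$. The proof is unchanged if $\Lambda$ and $\mu$ are replaced by an upper and a lower bound. For $\Gamma=0$, the eigenvalues of $G$ are those of the $B\times B$ Gram matrices of the presynaptic activities. If these matrices are invertible, $\kappa$ is at most the condition number of $G$, however ill-conditioned the $J_b$ are.

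The next theorem applies to the nonlinear network itself, with no limit taken (proof in App.~\ref{app:finite}).

\begin{theorem}\label{thm:finite}
In either setting of Theorem~\ref{thm:main}, let $\epsilon=\|\delta\|+\sigma+\alpha$. For every $p\in(0,1)$ there is a constant $C$, independent of $\delta$, $\sigma$, $\alpha$ and $T$, such that for each $1\le T\le1/(C\epsilon)$, with probability at least $1-p$,
\[
\|\Delta W_T-\GN\|\le C\|\delta\|\,(\rho^T+\epsilon).
\]
\end{theorem}

In particular, if $\sigma,\alpha\le\|\delta\|$ and $\delta$ is small, then $O(\log(1/\|\delta\|))$ rounds give $\GN$ up to $O(\|\delta\|^2)$. This is the order of the linearization error in the GN method itself.

\subsection{Probing minimizes control under strong feedback}\label{sec:strong}

With strong feedback, the set point is the label $y$, which may be far from the uncontrolled output. The least-control principle \cite{lcp} asks for the smallest $a$ with $f(W,a)=y$. The first-order condition for this problem is $a\in\row J(a)$, where $J(a)=\partial_af(W,a)$, and the column-space condition in \cite{strong,lcp} serves to guarantee it. Probing achieves it without that condition.

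Fix $W$ and a sample, take $\alpha=0$ and the limit $\sigma\to0$, and let $a_0$ be a controlled steady state. After each probe $z$ at the current state $a_t$, add $-\chi\ip{z}{a_t}z/(1+\|z\|^2)$ to the injected current. Let $a_{t+1}$ be the nearby steady state, at which we again assume that the dynamics settle.

\begin{proposition}\label{prop:strong}
Assume Condition~\ref{con:noise}, and that $J(a)Q$ is invertible on $\mathcal M=\{a:f(W,a)=y,\ \|a\|\le\|a_0\|\}$. For every sufficiently small $\chi>0$, all $a_t$ lie in $\mathcal M$ and $\|a_t\|$ is nonincreasing. Almost surely, every limit point satisfies $a\in\row J(a)$. If $\mathcal M$ contains only one such point, $a_t$ converges almost surely to the least control.
\end{proposition}

The proof is in App.~\ref{app:strong}. It does not require $a_0$ to be small.

\section{The cost of exact Gauss-Newton steps}\label{sec:cost}

Theorem~\ref{thm:main} uses about $\sqrt\kappa$ weight updates and at least of order $n$ probes. We now show that neither cost can be avoided (proofs in App.~\ref{app:cost}). The first argument adapts the chain construction for first-order and distributed optimization \cite{nesterov,arjevani}. The second is a standard use of rotational invariance.

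\begin{theorem}\label{thm:lower}
The following statements hold for linear networks with $\Gamma=0$.
\begin{enumerate}
\item[(a)] For all $\kappa>1$ and $T\ge1$, there are a one-layer network, a minibatch with condition number at most $\kappa$, and two nudges $\pm\delta$ with the following property. Consider any procedure that makes $T$ updates of the form $\sum_ba_br_{0,b}^T$, where $a_b$ may depend on all inputs, on shared randomness, and on the target and the activity history of sample $b$. For one of the two nudges,
\[
\E\|\Delta W_T-\GN\|^2\ge\tfrac12q^{2T}\|\GN\|^2 .
\]
\item[(b)] For all $n\ge2$ and $\zeta>0$, there is a random two-layer network with $n$ neurons, $B=1$, $\kappa=1$ and misalignment $\zeta$ with the following property. Consider any procedure that learns about the initial output weights only from the activities in $M\le n-1$ steady states, under adaptively chosen currents, set points and weight increments. Its update satisfies
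\[
\E\frac{\|\Delta W-\GN\|^2}{\|\GN\|^2}\ge\frac{\zeta^2}{1+\zeta^2}\Big(1-\frac M{n-1}\Big).
\]
\end{enumerate}
\end{theorem}

By part (a), the threshold $q$ in Theorem~\ref{thm:main}(b) is sharp when samples interact only through their shared synapses. Together, the two parts show that $\Omega(n+\sqrt\kappa)$ steady states per sample are needed in the worst case, for fixed $\zeta>0$ and a small constant error. Theorem~\ref{thm:main}(b) uses about $N\sqrt\kappa$. This gap can be closed with more memory. Conversely, the memory can be reduced at a logarithmic cost.

\begin{proposition}\label{prop:variants}
Make the assumptions of Theorem~\ref{thm:main}, take $\eta$ and $\beta$ as in part (b), and let $\varepsilon,p\in(0,1)$. Consider either of the following variants.
\begin{enumerate}
\item[(i)] \emph{No hidden traces.} Start each probing step from $\bar h_b=\eta\bar a_b$.
\item[(ii)] \emph{Probing only once.} Before the first round, apply $m$ steps \eqref{eq:probe} to every column of $Q$, using the same probes for all columns. Use the result as the feedback matrix for sample $b$, and do not probe again.
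\end{enumerate}
In the weak-feedback limit, $\|\Delta W_T-\GN\|\le\varepsilon s$ with probability at least $1-p$, for some
\[
T=O\Big(\sqrt\kappa\log\frac{2\kappa}\varepsilon\Big),\qquad
m=O\Big(N\log\frac{2\kappa Bk(1+\zeta)}{\varepsilon p}\Big).
\]
\end{proposition}

Variant (ii) needs $O(m+T)$ steady states per sample. For sign noise and $k\zeta^2=O(n)$, this is optimal up to logarithms. Viewed as a feedback learning rule, it leaves $J_bQ$ unchanged and moves $Q$ towards $P_bQ$, the nearest matrix that satisfies the column-space condition. For a given sample, it thus reaches that condition without favoring one particular feedback configuration, a property that \cite{dfc} proposed as a goal for future work.

\section{Discussion}

We showed that the link between feedback control and GN optimization does not rest on aligned feedback, balanced layers or single samples. The controller performs two tasks. It inverts the output error, and it reveals which activity changes are wasteful by letting only those fluctuate. Aligned feedback remains useful because it saves probes. By Theorem~\ref{thm:main}(a), the number of rounds for a constant reduction of the error bound falls from order $N\kappa$ to order $N+\kappa$ as $\zeta$ decreases from $1$ to $1/N$.

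\textbf{Limitations and future work.} Our results concern an extension of DFC. It needs frozen targets, plasticity that is gated off during probing, and two pooled scalars, so it is less local than the original method. Like the theorem it extends, our analysis uses steady states and a rule that is linear in $v-v^{\mathrm{ff}}$, and it assumes that the fast dynamics settle. The stepsizes require bounds on $\Lambda$, $\mu$, $\zeta$ and $N$. We claim no speed advantage over a digital method that can backpropagate, or that can measure and store each Jacobian, and we report no experiments. It remains open whether $N+\sqrt\kappa$ steady states suffice, up to logarithms, with fixed feedback and one trace per neuron and sample. A treatment in which probing and plasticity run together in continuous time is also open.

\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:theory}: Learning theory}

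\paragraph{Notation.} Put $X=P^\perp YJ$, so that $\|X\|=\zeta$. Since $J_bQ$ is invertible, $J$ has full row rank and $JY=JJ^\dagger=I$. Hence
\begin{equation}\label{eq:ids}
PY=J^\dagger,\qquad P^\perp Y=XJ^\dagger,\qquad J\Pi=0,\qquad \Pi=P^\perp-X,\qquad \Pi\Pi^T=P^\perp+XX^T .
\end{equation}
The last identity uses $XP^\perp=0$, which also shows that $\Pi$ fixes $\ker J$. Either $\Gamma=0$, or the output layer is linear and $J\Iout^T=I$. In both cases,
\[
JG=AR+\Gamma\Iout,\qquad JGJ^T=K .
\]
Let $w^*=J^TK^{-1}\delta\in\row J$. Then
\begin{equation}\label{eq:wstar}
JGw^*=\delta,\qquad Rw^*=\GN,\qquad \ip{w^*}{Gw^*}=s^2 .
\end{equation}
Let $H=PGP$, viewed as a symmetric operator on $\row J$. Its eigenvalues lie in $[\mu,\Lambda]$. In particular $\|w^*\|\le s/\sqrt\mu$. Also $\|R\|\le\sqrt\Lambda$, since $R^TR\preceq G$.

\subsection{The closed-loop response}\label{app:null}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
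\emph{Steady states.} At $(W,\alpha,o,c,u)=(W^0,0,0,0,0)$, the derivative of \eqref{eq:ss} in $u$ is $J_bQ$. By the implicit function theorem, the nearby solution is unique and is $C^2$ in $(W,\alpha,o,c)$. It vanishes whenever $o=c=0$. Its derivative at the base point is $u=(J_bQ)^{-1}(o-J_bc)$, which gives $a=Y_bo+\Pi_bc$. Thus, if $W-W^0$, $\alpha$, $o$, $o'$, $c$ and $c'$ are all $O(\epsilon)$,
\begin{equation}\label{eq:expand}
a_b(o,c)-a_b(o',c')=Y_b(o-o')+\Pi_b(c-c')+O\big(\epsilon\,(\|o-o'\|+\|c-c'\|)\big).
\end{equation}
In particular $z=\Pi_b\xi+O(\epsilon)$.

\emph{The recursion.} In the limit, a probe multiplies $h_b$ by $I-zz^T/(1+\|z\|^2)$ with $z=\Pi_b\xi\in\ker J_b$. This matrix has norm at most one, fixes $\row J_b$, and preserves $\ker J_b$. Let $S_t$ be block diagonal, with each block the product of the $m$ such matrices in round $t$. We have $\bar h=w_t+\eta Yo_t$. The current $c=(S_t-I)\bar h/\eta$ lies in $\ker J$, so the final learning signal is $Yo_t+c$. Hence $w_{t+1}=S_t\bar h$. To first order, \eqref{eq:rule} gives $\Delta W_t=Rw_t$, and the term added to $\beta o_{t-1}$ is $\delta-ARw_t-\Gamma\Iout w_t=\delta-JGw_t$. This proves \eqref{eq:lin}.

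\emph{Contraction.} Let $\nu\in\ker J_b$ and $\psi=\ip z\nu$. One probe decreases $\|\nu\|^2$ by $\psi^2(2+\|z\|^2)/(1+\|z\|^2)^2\ge\psi^2/(1+\|z\|^2)$. It suffices to show that
\begin{equation}\label{eq:excite}
\E\frac{\psi^2}{1+\|z\|^2}\ge\frac{\|\nu\|^2}N,
\end{equation}
because \eqref{eq:contract} then follows by conditioning on successive probes and summing over samples. By \eqref{eq:ids}, $\|\Pi_b^T\nu\|\ge\|\nu\|$ and $\|z\|^2\le1+\zeta^2$. So $\E\psi^2\ge\lambda_{\min}(\Sigma)\|\nu\|^2$, which gives the first value of $N$.

For sign noise, $\E\psi^2\ge\|\nu\|^2/n$. Since $X_b$ has rank at most $k$, we also have $\E\|z\|^2=\|\Pi_b\|_F^2/n\le1+k\zeta^2/n$. Every linear form in $\xi$ has fourth moment at most three times its squared second moment. By Cauchy--Schwarz, $\E[\psi^2z_j^2]\le3\,\E\psi^2\,\E z_j^2$ for each coordinate $j$. A second use of Cauchy--Schwarz gives
\[
\E\frac{\psi^2}{1+\|z\|^2}\ge\frac{(\E\psi^2)^2}{\E[\psi^2(1+\|z\|^2)]}\ge\frac{\E\psi^2}{1+3\E\|z\|^2}\ge\frac{\|\nu\|^2}{4n+3k\zeta^2}.\qedhere
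\]
\end{proof}

\subsection{Convergence to the Gauss-Newton step}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For later use, we allow any deterministic initial state $(w_0,o_{-1})$ in \eqref{eq:lin}. Define
\[
d_t=Pw_t-w^*,\qquad \nu_t=P^\perp w_t,\qquad d_{-1}=d_0-\eta J^\dagger o_{-1},
\]
and, using \eqref{eq:wstar},
\[
g_t=J^\dagger(\delta-JGw_t)=-Hd_t-PG\nu_t .
\]
We have $PS_t=P$ and $P^\perp S_t=S_tP^\perp$. So \eqref{eq:lin} and \eqref{eq:ids} give $d_{t+1}-d_t=\eta J^\dagger o_t$, and therefore
\begin{align}
d_{t+1}&=d_t+\beta(d_t-d_{t-1})+\eta g_t,\label{eq:d}\\
\nu_{t+1}&=S_t\big(\nu_t+X(d_{t+1}-d_t)\big).\label{eq:nu}
\end{align}
The vector to which $S_t$ is applied lies in $\ker J$ and is independent of $S_t$. Misaligned feedback creates a null component through $X$, and the shared synapses feed it back through $PG\nu_t$. We must show that this loop is stable. The method starts from $d_0=d_{-1}=-w^*$ and $\nu_0=0$.

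\emph{Part (a).} Here $d_{t+1}=d_t+\eta g_t$. Since $Hd_t+g_t=-PG\nu_t$,
\[
2\ip{Hd_t}{g_t}=\|PG\nu_t\|^2-\|Hd_t\|^2-\|g_t\|^2 .
\]
Together with $\|Hd_t\|^2\ge\mu\ip{d_t}{Hd_t}$, this yields
\[
\ip{d_{t+1}}{Hd_{t+1}}\le(1-\eta\mu)\ip{d_t}{Hd_t}-\eta(1-\eta\Lambda)\|g_t\|^2+\eta\Lambda^2\|\nu_t\|^2 .
\]
Let $\E_t$ denote expectation given the earlier rounds. By \eqref{eq:contract} and Young's inequality,
\begin{align*}
\E_t\|\nu_{t+1}\|^2&\le\Big(1-\frac1N\Big)\Big[\Big(1+\frac1{2N}\Big)\|\nu_t\|^2+(1+2N)\eta^2\zeta^2\|g_t\|^2\Big]\\
&\le\Big(1-\frac1{2N}\Big)\|\nu_t\|^2+2N\eta^2\zeta^2\|g_t\|^2 .
\end{align*}
Set $V_t=\ip{d_t}{Hd_t}+4N\eta\Lambda^2\|\nu_t\|^2$ and add the two bounds. The coefficient of $\|g_t\|^2$ is $-\eta[1-\eta\Lambda-8(N\zeta\eta\Lambda)^2]$. It is nonpositive, because $1-\eta\Lambda=3N\zeta\eta\Lambda$ lies in $[0,1]$ and so is at least its own square. Thus
\[
\E_tV_{t+1}\le(1-\eta\mu)\ip{d_t}{Hd_t}+\Big(1-\frac1{4N}\Big)4N\eta\Lambda^2\|\nu_t\|^2\le\rho^2V_t .
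\]
By Cauchy--Schwarz,
\[
\|R(d_t+\nu_t)\|^2\le\big(\ip{d_t}{Hd_t}^{1/2}+\sqrt\Lambda\|\nu_t\|\big)^2\le\Big(1+\frac{1+3N\zeta}{4N}\Big)V_t\le(2+\zeta)V_t .
\]
The method starts with $V_0=s^2$, which proves (a).

\emph{Part (b).} Equation \eqref{eq:d} reads
\[
d_{t+1}=(1+q^2-\eta H)d_t-q^2d_{t-1}-\eta PG\nu_t .
\]
We have $\eta\mu=(1-q)^2$ and $\eta\Lambda=(1+q)^2\le4$. So every eigenvalue $\vartheta$ of $1+q^2-\eta H$ lies in $[-2q,2q]$, and both roots $x_\pm$ of $x^2-\vartheta x+q^2$ have modulus $q$. The impulse response of the scalar recursion at lag $j$ is $\sum_{i=0}^jx_+^ix_-^{j-i}$, of modulus at most $(j+1)q^j$, with $0^0=1$. Diagonalizing $H$ orthogonally and writing $\bar d=\max(\|d_0\|,\|d_{-1}\|)$, we obtain for every realization
\begin{equation}\label{eq:hb}
\|d_t\|\le2(t+1)q^t\,\bar d+4\sum_{j=0}^{t-1}(j+1)q^j\|\nu_{t-1-j}\| .
\end{equation}
Put $D=\max_{0\le t\le T}\rho^{-t}\|d_t\|_{L^2}$ and $U=\max_{0\le t\le T}\rho^{-t}\|\nu_t\|_{L^2}$. Note that $(t+1)(q/\rho)^t\le\sum_j(q/\rho)^j=\rho/(\rho-q)$. Minkowski's inequality applied to \eqref{eq:hb} gives
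\begin{equation}\label{eq:D}
D\le\frac{2\rho}{\rho-q}\,\bar d+\frac{4\rho}{(\rho-q)^2}\,U .
\end{equation}
Let $\omega=(1-1/N)^{m/2}$. By the choice of $m$, $\omega\le(\rho-q)^2/(2+32\zeta)\le\rho/2$. From \eqref{eq:nu} and \eqref{eq:contract} we get $U\le\|\nu_0\|+(\omega/\rho)(U+2\zeta D)$, and so
\begin{equation}\label{eq:U}
U\le2\|\nu_0\|+\frac{4\omega\zeta}\rho D\le2\|\nu_0\|+\frac{(\rho-q)^2}{8\rho}D .
\end{equation}
Substituting in \eqref{eq:D},
\[
D\le\frac{4\rho}{\rho-q}\,\bar d+\frac{16\rho}{(\rho-q)^2}\|\nu_0\| .
\]
For the initial state of the method, $D\le4\|w^*\|/(\rho-q)$ and $U\le D/8$. Part (b) follows from $\|R\|\,\|w^*\|\le\sqrt\kappa\,s$.

In both settings the expected squared errors are summable over $T$, which implies almost sure convergence. Finally, if $\kappa=1$ and $\zeta=0$, then $H=\Lambda I$ and $X=0$. With $\eta=1/\Lambda$ and $S_0=I$, equations \eqref{eq:d} and \eqref{eq:nu} give $d_1=\nu_1=0$.
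\end{proof}

We record a consequence for arbitrary initial states. With $x_t=(w_t,o_{t-1})$ and $x^*=(w^*,0)$, recursion \eqref{eq:lin} has the form $x_{t+1}-x^*=M_t(x_t-x^*)$, where the $M_t$ are bounded, independent and identically distributed. Since $o_{t-1}=J(d_t-d_{t-1})/\eta$, the bounds on $V_t$ in (a), and on $D$ and $U$ in (b), give a constant $C_0$ with
\begin{equation}\label{eq:stable}
\|M_{t-1}\cdots M_jx\|_{L^2}\le C_0\rho^{t-j}\|x\|\qquad\text{for all deterministic }x\text{ and all }t\ge j .
\end{equation}

\subsection{Finite nudges}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $\delta=0$, no weight changes, so assume $\delta\ne0$. Now let $x_t=(w_t,o_{t-1})$ be the state of the nonlinear method, and build $M_t$ from the same noise. The presynaptic activities drift during learning, so we also track $\Theta_t=\Delta W_t-Rw_t$. Fix a level $\ell\ge1$, to be chosen below, and let $t_*$ be the first $t$ with $\|x_t\|+\|\Theta_t\|>\ell\|\delta\|$. Constants with a subscript $\ell$ may depend on $\ell$, and the others do not. Since $\epsilon\le T\epsilon\le1/C$, we may assume that $\epsilon$ and $T\epsilon$ are as small as we wish in terms of $\ell$.

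\emph{One round.} Let $t<t_*$. By Taylor's theorem,
\[
o_t=\beta o_{t-1}+\delta-JGw_t-A\Theta_t+O_\ell(\|\delta\|^2).
\]
By \eqref{eq:expand}, $\bar a=Yo_t+O_\ell(\epsilon\|\delta\|)$, and each probe gives $z=\Pi_b\xi+O_\ell(\epsilon)$. The map $z\mapsto zz^T/(1+\|z\|^2)$ is Lipschitz, so the probing step multiplies $\bar h$ by $S_t+O_\ell(\epsilon)$. Both $\bar h$ and the corrective current are $O_\ell(\|\delta\|)$. Applying \eqref{eq:expand} to the final steady state gives
\begin{equation}\label{eq:pert}
x_{t+1}-x^*=M_t(x_t-x^*)+y_t,\qquad \|y_t\|\le C_\ell\big(\epsilon\|\delta\|+\|\Theta_t\|\big).
\end{equation}
In that steady state, the presynaptic activities are within $O_\ell(\|\delta\|)$ of those that define $R$. Comparing the two updates in \eqref{eq:rule} gives
\begin{equation}\label{eq:drift}
\|\Theta_{t+1}-\Theta_t\|\le C_\ell\|\delta\|\,\|w_{t+1}-w_t\| .
\end{equation}

\emph{The stopped process.} Set $y_t=0$ for $t\ge t_*$, and let $\hat x_t$ solve the recursion in \eqref{eq:pert} for all $t$, starting from $\hat x_0=0$. Then $\hat x_t=x_t$ for $t\le t_*$. Let $Z=\sum_{t=0}^T\|\hat x_t-x^*\|$, which is a bounded random variable. By \eqref{eq:drift},
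\begin{equation}\label{eq:theta}
\|\Theta_t\|\le2C_\ell\|\delta\|Z\qquad\text{for }t\le\min(t_*,T).
\end{equation}
Hence $\|y_t\|\le C_\ell'\|\delta\|(\epsilon+Z)$ for all $t<T$. Unroll the recursion for $\hat x_t$. Each $y_j$ is independent of $M_{j+1},M_{j+2},\dots$, so \eqref{eq:stable} applies to each term. As $\|x^*\|=O(\|\delta\|)$, we get for $t\le T$
\begin{equation}\label{eq:xhat}
\|\hat x_t-x^*\|_{L^2}\le C_1\rho^t\|\delta\|+C_\ell''\|\delta\|\big(\epsilon+\|Z\|_{L^2}\big).
\end{equation}
Sum over $t$, and use $\|\delta\|\le\epsilon$ and $(T+1)\epsilon C_\ell''\le1/2$. This gives
\[
\|Z\|_{L^2}\le\frac{C_1\|\delta\|}{1-\rho}+\frac{\|\delta\|}2+\frac{\|Z\|_{L^2}}2 .
\]
Thus $\|Z\|_{L^2}\le C_2\|\delta\|$, where $C_2=1+2C_1/(1-\rho)$ does not depend on $\ell$.

\emph{Removing the stopping time.} Choose $\ell=3C_2\sqrt{2/p}$. By Markov's inequality for $Z^2$, we have $Z\le\ell\|\delta\|/3$ with probability at least $1-p/2$. Note that $\|x^*\|=\|\hat x_0-x^*\|\le Z$. On this event, for $t\le\min(t_*,T)$,
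\[
\|x_t\|+\|\Theta_t\|\le2Z+2C_\ell\|\delta\|Z\le3Z\le\ell\|\delta\| .
\]
So $t_*>T$, $x_T=\hat x_T$, and $\|\Theta_T\|=O_\ell(\|\delta\|^2)$ by \eqref{eq:theta}. By \eqref{eq:xhat} and Markov's inequality, $\|\hat x_T-x^*\|=O_\ell(\|\delta\|(\rho^T+\epsilon))$ outside a further event of probability at most $p/2$. The theorem follows from $\Delta W_T-\GN=R(w_T-w^*)+\Theta_T$.
\end{proof}

\subsection{Strong feedback}\label{app:strong}

The argument is a randomized form of gradient projection on a constraint manifold \cite{luenberger}, in which the controller restores the constraint.

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Define $P(a)$ and $\Pi(a)$ from $J(a)$ as before. The set $\mathcal M$ is compact, so the implicit function theorem holds uniformly on it. Adding a small current $c$ at $a\in\mathcal M$ therefore leads to a steady state $a^+=a+\Pi(a)c+O(\|c\|^2)$ with output $y$. In particular, probes give $z=\Pi(a)\xi\in\ker J(a)$. The misalignment is bounded on $\mathcal M$, so \eqref{eq:excite} holds there with one constant $N$.

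Put $\Psi=\ip za^2/(1+\|z\|^2)$. The added current satisfies $\Pi(a)c=c$, $\ip ac=-\chi\Psi$ and $\|c\|^2\le\chi^2\Psi\le\chi^2\|a_0\|^2$. Hence, for a constant $C$ and all sufficiently small $\chi$,
\[
\|a^+\|^2\le\|a\|^2+2\ip ac+C\|c\|^2\le\|a\|^2-\chi\Psi .
\]
By induction, the iterates stay in $\mathcal M$ and their norms do not increase. Since $\ip za=\ip z{P^\perp(a)a}$, inequality \eqref{eq:excite} and a telescoping sum give
\[
\sum_{t\ge0}\E\|P^\perp(a_t)a_t\|^2\le N\|a_0\|^2/\chi .
\]
So $P^\perp(a_t)a_t\to0$ almost surely. By continuity, every limit point satisfies $a\in\row J(a)$. A least control exists, lies in $\mathcal M$, and satisfies the same relation by the Lagrange multiplier rule. If only one point of $\mathcal M$ does so, compactness gives convergence to it.
\end{proof}

\section{Proofs for Section~\ref{sec:cost}: The cost of exact Gauss-Newton steps}\label{app:cost}

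\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} Take one linear neuron with $B=2T$ synapses, zero initial weights and $Q=1$. With $e_j$ the standard basis of $\R^B$, let the inputs be $e_1$ and $e_b-qe_{b-1}$ for $2\le b\le B$. Then $J=I$, $G=K=AA^T$, and $A$ is the identity minus $q$ times a shift. Its singular values lie in $[1-q,1+q]$, so the condition number is at most $(1+q)^2/(1-q)^2=\kappa$. For the nudges $\pm e_1$,
\[
\GN=\pm(1,q,\dots,q^{B-1}).
\]
Fix the shared randomness. We claim that, up to and including update $t$, the weights with index above $t$ do not depend on the sign. This is clear for $t=0$. Suppose it holds for $t$. A sample $b\ge t+2$ has target zero and sees only weights $b-1$ and $b$, so its history and its next signal $a_b$ do not depend on the sign. A weight $j\ge t+2$ is changed only by samples $j$ and $j+1$. This proves the claim for $t+1$.

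Averaging over the two signs, the mean squared error after $T$ updates is at least
\[
\sum_{j=T}^{2T-1}q^{2j}=\frac{q^{2T}}{1+q^{2T}}\|\GN\|^2\ge\tfrac12q^{2T}\|\GN\|^2 .
\]

\emph{Part (b).} Take the scalar input $1$, $n-1$ linear hidden neurons and one linear output. Let $W_1$ be a fixed unit vector, let $Q=(0,\dots,0,1)^T$, and let $y=W_2^T$ be uniform on the sphere of radius $\zeta$. Then $J=(y^T,1)$, $JQ=1$ and $G=I$. So $\kappa=1$ and the misalignment is $\zeta$. For a fixed nudge $\delta\neq0$,
\[
\GN=\frac{\delta}{1+\zeta^2}\,(y,W_1^T),\qquad \|\GN\|^2=\frac{\delta^2}{1+\zeta^2}.
\]
No feedback reaches the hidden layer, so its activity $r_1$ is determined by the choices of the procedure. A steady state thus reveals nothing about $y$ beyond $\ip y{r_1}$. The uncontrolled state that defines the target counts as one of these.

Fix the randomness of the procedure and orthonormalize its successive query vectors. If a query lies in the span of earlier ones, replace it by a new direction, which only adds information. By induction and rotational invariance, given the first $j$ answers, the component $y^{(j)}$ of $y$ orthogonal to the first $j$ queries is uniform on a centered sphere in a space of dimension $n-1-j$. The next query removes on average the fraction $1/(n-1-j)$ of its squared norm. Hence
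\[
\E\|y^{(M)}\|^2=\zeta^2\Big(1-\frac M{n-1}\Big).
\]
As $y^{(M)}$ has conditional mean zero, no estimate of $y$ has a smaller mean squared error. Applying this to the first-layer block of $\Delta W$ proves the bound.
\end{proof}

\subsection{Trading memory for probes}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
In variant (i), the proof of Lemma~\ref{lem:null} gives $w_{t+1}=w_t+\eta S_tYo_t$, where the hidden entries of $w_t$ now appear only in the analysis. In variant (ii), sample $b$ has feedback matrix $S_bQ$, where $S_b$ is the product of its $m$ probe matrices. Since $J_bS_bQ=J_bQ$, the same recursion holds with all $S_t$ equal. In both cases \eqref{eq:d} and the pathwise bound \eqref{eq:hb} remain valid, and
\[
\nu_{t+1}=\nu_t+S_tX(d_{t+1}-d_t).
\]
Since $q\le e^{-1/\sqrt\kappa}$, there is a positive integer $T=O(\sqrt\kappa\log(2\kappa/\varepsilon))$ with $2\sqrt\kappa(T+1)q^T\le\varepsilon/2$. Put $\varepsilon'=\varepsilon/(80\kappa^2T)$. Applying \eqref{eq:contract} to the columns of $X$ gives $\E\|S_tX\|_F^2\le e^{-m/N}Bk\zeta^2$. By Markov's inequality and a union bound, an $m$ of the stated order ensures that $\|S_tX\|\le\varepsilon'$ for all $t<T$, with probability at least $1-p$.

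On this event, let $D=\max_{0\le t\le T}\|d_t\|$. Then $\|\nu_t\|\le2T\varepsilon'D$ for $t\le T$. As $1/(1-q)\le\sqrt\kappa$, inequality \eqref{eq:hb} gives
\[
\|d_t\|\le2(t+1)q^t\|w^*\|+8\kappa T\varepsilon'D\le2\sqrt\kappa\|w^*\|+D/2 .
\]
So $D\le4\sqrt\kappa\|w^*\|$, and
\[
\|w_T-w^*\|\le\big(2(T+1)q^T+40\kappa^{3/2}T\varepsilon'\big)\|w^*\|\le\frac{\varepsilon}{\sqrt\kappa}\|w^*\| .
\]
The claim follows from $\|R\|\,\|w^*\|\le\sqrt\kappa\,s$.
\end{proof}

\end{document}
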